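# Identifiability of a Coalescent-based Population Tree Model under Unknown SNP Ascertainment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coalescent-based population tree model is known to be identifiable when loci are chosen at random. In practice, loci are often chosen by applying a rule to a discovery panel, and neither the rule nor the panel may be known. We prove that the model remains identifiable. For any finite panel from the sampled populations and any rule, the distributions of allele counts determine the rooted tree, its branch lengths and an arbitrary root distribution. They also determine the ascertainment probability up to a constant factor. Distances between populations are given by a formula that does not involve the scheme. For Beta root distributions and panels of bounded size, one finite sample size suffices, and it must exceed the panel size.

## 1 Introduction

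A rooted population tree records how present-day populations (the tips) descend from one ancestral population (the root). Its parameters are a topology and a length for each branch, which measures genetic drift. In the model of [1, 2], lineages follow Kingman's coalescent within each branch and do not mutate below the root. RoyChoudhury [3] proved that two lineages per tip identify this model.

That theorem treats the loci as a random sample. Single nucleotide polymorphisms (SNPs), however, are often *ascertained*. A discovery panel is examined first, and a locus is retained only if the panel passes some test. For example, the panel may have to show both alleles in two different populations.

We ask whether the tree can be identified when the size of the panel, its composition and the test are all unknown. There is reason for doubt: at any fixed sample size, a suitable scheme makes any tree imitate any other exactly (Proposition 4). Nevertheless the answer is yes, with no genericity assumption on the branch lengths, the root distribution or the scheme.

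Earlier identifiability results do not allow an unknown scheme. Without ascertainment, [4] gives divergence times from two lineages per population, and [5] identifies the rooted tree from second moments. Species tree topologies under mutation are treated in [6], and population size histories in [7, 8]. The likelihood is corrected for a specified scheme in [9]. Ascertainment in an outgroup, which only changes the root distribution, is used in [10, 11]. Other schemes are known to distort inferred histories [12, 13]. Unknown schemes have been fitted numerically within chosen families [14, 15], but we know of no proof that scheme and history can be separated.

As in [3], a data point is one locus. Identifiability therefore refers to the distribution of allele counts at a single retained locus.

## 2 The model

Let $T$ be a rooted tree with tips $1,\dots,P$, where $P\ge2$, and branch lengths $\tau_e>0$. The root $o$ has two children, and every other internal node has at least two.

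We use the standard forward form of the model, which is dual to the coalescent [16]. Each node $u$ has an allele frequency $x_u$. Frequencies evolve along branches as conditionally independent neutral Wright–Fisher diffusions, and samples at the tips are binomial. Put
$$X_u=4x_u-2\in[-2,2],\qquad X=(X_1,\dots,X_P).$$
The *root distribution* $\nu$ is the law of $X_o$. It may be any probability measure on $(-2,2)$. A Beta law for $x_o$ gives the Beta-Binomial root of [2, 3].

A *scheme* draws a panel of $m_u\ge0$ lineages at each tip $u$, separately from the sample. If the allele counts in the panel are $r=(r_u)$, it retains the locus with probability $a(r)$. The function $a$ is arbitrary but not identically zero. Given $X$, the locus is retained with probability
$$A(X)=\sum_r a(r)\prod_{u=1}^P\binom{m_u}{r_u}x_u^{r_u}(1-x_u)^{m_u-r_u}.$$
This is a nonzero polynomial. Expectations at retained loci are
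$$\mathbb E_A[F(X)]=\mathbb E[A(X)F(X)]\,/\,\mathbb E[A(X)].$$
Write $X^n=\prod_u X_u^{n_u}$ and $|n|=\sum_u n_u$. Knowing the distribution of a sample of $N$ lineages per tip is equivalent to knowing $\mathbb E_A[X^n]$ for all $n\in\{0,\dots,N\}^P$. All sample sizes together determine the law of $X$ at retained loci.

We recall some classical facts about the diffusion [17]. The points $\pm2$ are absorbing. On $(-2,2)^2$, the transition density $p_t(x,y)$ is bounded, continuous and positive, and $p_t(x,y)/(4-x^2)$ is symmetric. In particular, $X$ has a positive continuous density on the open cube.

Writing $\sqrt{1-u}=\sum_j c_ju^j$, the monic eigenpolynomials are the rescaled Gegenbauer polynomials
$$\phi_k(\zeta+\zeta^{-1})=\sum_{j=0}^k\frac{c_jc_{k-j}}{c_k}\,\zeta^{k-2j}.\tag{1}$$
A branch of length $t$ acts on them by
$$\mathbb E[\phi_k(X_{\rm child})\mid X_{\rm parent}]=e^{-\lambda_kt}\phi_k(X_{\rm parent}),\qquad \lambda_k=k(k-1)/2.\tag{2}$$
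They also satisfy
$$z\phi_k=\phi_{k+1}+\beta_k\phi_{k-1},\qquad \beta_k=1-\frac{3}{(2k-1)(2k-3)}.\tag{3}$$
Note that $\beta_2=0$. For $k\ge2$, $\phi_k$ is divisible by $\phi_2=z^2-4$, and $|(\phi_k/\phi_2)(\pm2)|$ is asymptotic to a positive multiple of $k^{3/2}$.

For $d\in\mathbb Z$ and $0\le\theta\le\pi$, define
$$W_d(2\cos\theta)=4\sin\theta\cos d\theta.$$
By uniqueness of cosine coefficients, every nonzero finite signed measure on $(-2,2)$ has a nonzero integral against some $W_d$.

**Lemma 1.** *Let $z=\zeta+\zeta^{-1}$ and $\psi=\sqrt{1-\zeta^{-2}}$.*

*(a) Uniformly on $|\zeta|=1$, we have $\phi_k(z)=2\,\mathrm{Re}(\zeta^k\psi)+o(1)$. For fixed integers $a,b$, the Cesàro means in $k$ of $\phi_{k+a}\phi_{k+b}$ converge boundedly on $[-2,2]$ to $W_{a-b}$.*

*(b) For fixed $|\zeta|>1$,*
$$\phi_k(z)=\zeta^k\psi\Big(1-\frac{3}{4k(\zeta^2-1)}+O(k^{-2})\Big).$$

**Proof.** We have $\sum|c_j|<\infty$. By Stirling's formula, $c_{k-j}/c_k=1+3j/(2k)+O(j^2/k^2)$ uniformly for $j\le k/2$. Splitting (1) at $j=k/2$ gives both expansions. For $\zeta=e^{i\theta}$ we have $|\psi|^2=2\sin\theta$, so
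$$\phi_{k+a}\phi_{k+b}=W_{a-b}+2\,\mathrm{Re}(\zeta^{2k+a+b}\psi^2)+o(1).$$
The middle term has Cesàro limit zero, since either $\zeta^2\ne1$ or $\psi=0$. ∎

The next lemma describes how a polynomial weight affects an eigenpolynomial of high degree. Consider any rooted tree whose root $v$ has one child, and fix a tip $j$. Let $n$ assign nonnegative integers to the nodes other than $v$, and let $n(e)$ be their sum below the branch $e$. Let $\Sigma_{uu'}$ be the length shared by the paths from $v$ to $u$ and to $u'$. Put
$$Q(n)=\tfrac12\sum_e\tau_e\,n(e)\big(n(e)\pm1\big),$$
with the plus sign exactly on the path from $v$ to $j$. Since $n\cdot\Sigma n=\sum_e\tau_en(e)^2$, the restriction of $\Sigma$ to the tips is positive definite, and
$$Q(n+\eta)=Q(n)+Q(\eta)+\eta\cdot\Sigma n.\tag{4}$$

**Lemma 2.** *For fixed $n$, as $k\to\infty$, uniformly in $X_v$,*
$$\mathbb E[\phi_k(X_j)X^n\mid X_v]=e^{-\lambda_k\Sigma_{jj}+k(\Sigma n)_j-Q(n)}\big(\phi_{k-|n|}(X_v)+o(1)\big).$$

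**Proof.** Take conditional expectations from the tips upward. A branch $e$ off the path to $j$ acts on a polynomial of degree $n(e)$, and multiplies its leading coefficient by $e^{-\tau_e\lambda_{n(e)}}$.

Along the path, expand using (2) and (3). This gives a bounded number of terms, each with an index $k_e$ on every branch of the path, where $|k_e-k|\le n(e)$. Each term is a bounded coefficient times $\prod_e e^{-\tau_e\lambda_{k_e}}$ times an eigenpolynomial in $X_v$.

The term with all $k_e=k-n(e)$ uses only leading coefficients and factors $\beta_l\to1$. Every other term is exponentially smaller in $k$. The formula follows from $\lambda_{k-l}=\lambda_k-kl+l(l+1)/2$. ∎

## 3 Identifiability

Call two models $(T,\nu,A)$ and $(T',\nu',A')$ on the same tips *equivalent* if they give the same distribution of allele counts for every sample size.

**Theorem.**

*(a) Equivalent models have the same rooted topology, the same branch lengths and the same root distribution, and $A$ is a constant multiple of $A'$.*

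*(b) Suppose that the root distributions are Beta and the panels have at most $m$ lineages per tip. There is an $N=N(P,m)$ such that agreement for samples of $N$ lineages per tip gives the same conclusion. Every such $N$ exceeds $m$.*

We recover the distances between tips first, then the position of the root, and then $\nu$ and $A$. Part (b) is proved in Section 3.4. When comparing equivalent models, we rescale $A'$ so that $\mathbb E[AF]=\mathbb E'[A'F]$ for all bounded $F$.

### 3.1 Identifiability of the unrooted tree

Label any two tips as 1 and 2.

**Proposition 1.** *With $h$ ranging over monomials and $d$ over integers,*
$$\operatorname{dist}(1,2)=\min_{h,d}\ \liminf_{k\to\infty}\ \frac{-\log\big|\mathbb E_A[h(X)\,\phi_{k+d}(X_1)\,\phi_k(X_2)]\big|}{\lambda_k}.\tag{5}$$

Drift contributes an exponent of order $k^2$ to this moment, while each monomial of $A$ contributes one of order $k$. The difficulty is to exclude cancellation between monomials.

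**Proof.** Let $v$ be the most recent common ancestor of 1 and 2, at distances $s$ and $t$ from them. Let $I$ be the set of tips in the two subtrees of $v$ that contain 1 and 2, and let $O$ be the set of remaining tips. For $u\in I$, put $\varepsilon_u=1$ on the side of tip 1 and $\varepsilon_u=-1$ on the side of tip 2.

Let $\Sigma$ be the block diagonal matrix of shared path lengths from $v$, indexed by $I$. Let $Q$ be the sum of the functions $Q$ for the two subtrees. Write
$$A=\sum_nA_n(X_O)X^n,\qquad w(n)=(\Sigma n)_1+(\Sigma n)_2,$$
where the sum is over those $n\in\mathbb N^I$ with $A_n\neq0$. Let $w^*$ be the largest $w(n)$ that occurs.

For $h=h_0(X_O)X^\eta$, put
$$C_h(k,d)=\mathbb E[Ah\,\phi_{k+d}(X_1)\phi_k(X_2)].$$
Given $X_v$, the two subtrees and $X_O$ are independent. By Lemmas 1 and 2, the sequence
$$e^{\lambda_{k+d}s+\lambda_kt-k(w^*+w(\eta))}\,C_h(k,d)\tag{6}$$
is bounded in $k$, and its Cesàro limit is
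$$\sum_{w(n)=w^*}e^{d(\Sigma(n+\eta))_1-Q(n+\eta)}\,\mathbb E\big[A_nh_0\,W_{d-\varepsilon\cdot(n+\eta)}(X_v)\big].\tag{7}$$
Boundedness shows that every lower limit in (5) is at least $s+t$. Equality holds whenever (7) is nonzero. It remains to find $h$ and $d$ for which this happens.

Replace $d$ by $d+\varepsilon\cdot\eta$ and put $\kappa(n)=(\Sigma n)_1\varepsilon-\Sigma n$. By (4), the limit (7) becomes a positive multiple of
$$\sum_{w(n)=w^*}e^{\eta\cdot\kappa(n)}\,e^{d(\Sigma n)_1-Q(n)}\,\mathbb E\big[A_nh_0W_{d-\varepsilon\cdot n}(X_v)\big].\tag{8}$$
Among these $n$, fix a nonempty level set $\mathcal C$ of $\kappa$, and define
$$\Gamma(d)=\sum_{n\in\mathcal C}e^{d(\Sigma n)_1-Q(n)}\,\mathbb E\big[A_nh_0W_{d-\varepsilon\cdot n}(X_v)\big].$$
Distinct exponentials $\eta\mapsto e^{\eta\cdot\kappa}$ are linearly independent on $\mathbb N^I$. The finitely many in (8) are therefore independent on some finite set $\mathcal F$. If $\Gamma(d)\ne0$, then (8) is nonzero for some $\eta\in\mathcal F$.

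For $n,n'\in\mathcal C$ we have $n-n'=(\Sigma(n-n'))_1\,\Sigma^{-1}\varepsilon$. Put $\sigma=1/(\varepsilon\cdot\Sigma^{-1}\varepsilon)>0$. It follows that the integers $l_n=\varepsilon\cdot n$ are distinct on $\mathcal C$, and that $(\Sigma n)_1=\sigma l_n+\sigma_0$ there, for a constant $\sigma_0$. Completing the square gives
$$e^{-\sigma d^2/2-\sigma_0d}\,\Gamma(d)=\sum_{n\in\mathcal C}c_n\,\mathbb E[A_nh_0\,Y_{d-l_n}],\tag{9}$$
where the $c_n$ are positive constants and
$$Y_d=e^{-\sigma d^2/2}\,\mathbb E[W_d(X_v)\mid X_O].$$

Suppose that $\Gamma(d)=0$ for every $d$ and every monomial $h_0$. Polynomials are dense in the continuous functions of $X_O$, so almost surely
$$\Big(\sum_{n\in\mathcal C}c_nA_n(X_O)\zeta^{l_n}\Big)\Big(\sum_{d\in\mathbb Z}Y_d\zeta^d\Big)=0\quad\text{for all }\zeta\neq0.$$
Both factors are holomorphic in $\zeta$, so one of them vanishes identically. Hence $\mathbb E[A_n(X_O)^2W_0(X_v)]=0$ for $n\in\mathcal C$.

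But with positive probability $X$ lies in the open cube. On that event $W_0(X_v)>0$, and $A_n(X_O)\ne0$ almost surely. This is a contradiction. ∎

The distances between tips determine the unrooted tree and its branch lengths [18, Theorem 7.1.8].

### 3.2 Identifiability of the root

**Proposition 2.** *Equivalent models have the same rooted tree.*

**Proof.** By Proposition 1, the roots $o$ and $o'$ lie inside branches of one unrooted metric tree. Choose tips 1 and 2 whose connecting path contains both.

*Case I: one root distribution, say $\nu$, does not have a polynomial density.*

Use the notation of the preceding proof, with $v=o$, $O=\emptyset$ and $h_0=1$. The numbers $\mathbb E[W_d(X_o)]$ are even in $d$. If only finitely many were nonzero, cosine inversion would give $\nu(dz)=g(z)\,dz/(4-z^2)$ for a polynomial $g$. Since $\nu$ is finite, $g$ would be divisible by $4-z^2$, contrary to assumption. Thus $Y_d\neq0$ for arbitrarily large positive and negative $d$.

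The sequence $Y_d$ decays faster than every exponential. If it satisfied a nontrivial linear recurrence with constant coefficients on a half-line, it would vanish eventually on that half-line. So (9) shows that $\Gamma(d)\ne0$ for arbitrarily large positive and negative $d$. Hence (7) is nonzero at pairs $(\eta,d)$ with $\eta\in\mathcal F$ and $d$ unbounded in both directions.

At such a pair, (6) gives
$$\limsup_{k\to\infty}\frac1k\log\big|e^{\lambda_k(s+t)}C_h(k,d)\big|=w^*+w(\eta)-ds.$$
In the second model, (6) bounds the same quantity by $w'^*+w'(\eta)-ds'$. So $d(s'-s)$ is bounded above along these pairs. This forces $s=s'$, and therefore $o=o'$.

*Case II: both root distributions have polynomial densities.*

Write $\nu(dz)=g(z)\,dz/(4-z^2)$, where $g$ has degree $D\ge2$. Define $g'$ and $D'$ likewise. Let $\mathbb E^{(1)}$ refer to the diffusion on the tree re-rooted at tip 1. For $a,b\ge2$ and any polynomial $F$,
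$$\mathbb E[F\,(4-X_1^2)\phi_a(X_1)\phi_b(X_2)]=\int_{-2}^2\phi_a(z)\,\mathbb E^{(1)}[F\,g(X_o)\phi_b(X_2)\mid X_1=z]\,dz.\tag{10}$$
Indeed, only configurations with the whole path from 1 to 2 in $(-2,2)$ contribute. On these, the symmetry of $p_t(x,y)/(4-x^2)$ reverses the branches between $o$ and 1.

Now index $n$ and $\eta$ by the tips other than 1, and let $\Sigma$ be their matrix of shared path lengths from tip 1. Write
$$A=\sum_nA_n(X_1)X^n,\qquad y(n)=\Sigma n+D\,(\Sigma_{uo})_{u\ne1},$$
again omitting zero terms. The vectors $y(n)$ are distinct. Let $y^*$ be the largest value of the coordinate $y(n)_2$.

In (10), take $F=AX^\eta$, $a=k+d-|\eta|$ and $b=k$, and multiply by
$$\exp\big(\lambda_k\operatorname{dist}(1,2)-k(y^*+(\Sigma\eta)_2)\big).$$
Apply Lemma 2, with the powers of $X_o$ supplied by $g$. Only the leading power survives, because $\Sigma_{2o}>0$. By Lemma 1 and (4), the resulting sequence is bounded and has Cesàro limit
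$$4e^{-Q(\eta)}\int_{-\pi}^{\pi}e^{id\theta}\sin^2\theta\sum_{y(n)_2=y^*}c_n\,e^{-\eta\cdot y(n)}A_n(2\cos\theta)\,e^{i(|n|+D)\theta}\,d\theta.\tag{11}$$
Here the constants $c_n$ are nonzero, and $Q(\eta)$ is the same for both models.

By independence of exponentials and uniqueness of Fourier coefficients, (11) is nonzero for some $(\eta,d)$. This holds in both models, so they have the same $y^*$ and the same limits (11). Comparing terms gives $n$ and $n'$ with $y(n)=y'(n')$ and
$$c_nA_n(2\cos\theta)e^{i(|n|+D)\theta}=c'_{n'}A'_{n'}(2\cos\theta)e^{i(|n'|+D')\theta}.$$
The ratio of the two exponentials must be even in $\theta$. Therefore
$$|n|+D=|n'|+D'.\tag{12}$$

Regard the tree as an electrical network with resistances $\tau_e$. Let $\omega_1$ be the potential that equals 1 at tip 1 and 0 at all other tips, and let $\alpha_u>0$ be the current leaving through tip $u\neq1$. The current on a branch is the sum of the $\alpha_u$ beyond it. Hence $1-\omega_1(x)=\sum_u\alpha_u\Sigma_{ux}$ at every point $x$ of the tree, and
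$$\alpha\cdot y(n)=|n|+D\,(1-\omega_1(o)).$$
Together with $y(n)=y'(n')$ and (12), this gives $D\omega_1(o)=D'\omega_1(o')$. Exchanging the two tips gives $D\omega_2(o)=D'\omega_2(o')$.

Thus $\omega_1/\omega_2$ takes the same value at $o$ and $o'$. This ratio strictly decreases along the path from 1 to 2, so $o=o'$. ∎

### 3.3 Identifiability of the root distribution and the scheme

We begin with two tips. Fix $s,t>0$. For a finite signed measure $\gamma$ on $(-2,2)$, put
$$f_\gamma(y_1,y_2)=\int p_s(x,y_1)p_t(x,y_2)\,\gamma(dx),\qquad G(a,b)=\int\phi_a\phi_b\,d\gamma\quad(a,b\ge2).$$
The array $G$ is bounded. The integral of $f_\gamma$ against $\phi_a(y_1)\phi_b(y_2)$ is $e^{-\lambda_as-\lambda_bt}G(a,b)$. If $\gamma\neq0$, Lemma 1(a) shows that $G$ has nonzero entries with $a$ arbitrarily large. In particular, $\gamma\mapsto f_\gamma$ is injective.

**Proposition 3.** *Let $A,A'$ be nonzero polynomials and let $\gamma,\gamma'$ be nonzero finite signed measures. If $Af_\gamma=A'f_{\gamma'}$, then $A=cA'$ and $\gamma'=c\gamma$ for a constant $c$.*

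**Proof.** Let $m,m'$ be the degrees of $A,A'$ in $y_1$, and let $B(y_2),B'(y_2)$ be the leading coefficients. It suffices to show that the hypotheses imply
$$m=m'\quad\text{and}\quad B=cB'\text{ for a constant }c.\tag{13}$$
Indeed, $(A-cA')f_\gamma=A'f_{\gamma'-c\gamma}$. If $A\ne cA'$, this is another instance of the hypotheses, with unequal degrees, contradicting (13).

To prove (13), assume $m\le m'$.

*Step 1: two recurrences.* Define
$$M(a,b)=e^{(\lambda_a-\lambda_{a-m})s-\lambda_bt}\,G(a-m,b),$$
and define $M'$ likewise from $m'$ and $\gamma'$. Put
$$H_a=\max_{b\ge2}\max\{|M(a,b)|,|M'(a,b)|\}.$$
Then $H_a=O(e^{am's})$, and $H_a$ is not eventually zero.

Let $J$ act on sequences indexed by $b\geq2$ through $(Jx)_b=x_{b+1}+\beta_bx_{b-1}$. Integrate the hypothesis against $e^{\lambda_as}\phi_a(y_1)\phi_b(y_2)$ and expand by (3). On the left, the term that lowers $a$ by $m$ is $(1+o(1))B(J)M(a,\cdot)$. Every other term involves some $M(a+l,\cdot)$ with $1\le l\le2m$, and has a coefficient $O(e^{-als})$. The right side is similar. Thus, as $a\to\infty$,
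$$\big\|B(J)M(a,\cdot)-B'(J)M'(a,\cdot)\big\|_\infty=o(1)\max_{0\le l\le2m'}H_{a+l}.\tag{14}$$

Next, apply (3) to either factor in $\int z\phi_{a-m}\phi_b\,d\gamma$. This gives
$$e^{-ms}M(a+1,b)+\beta_{a-m}e^{ms}M(a-1,b)=e^{bt}M(a,b+1)+\beta_be^{-(b-1)t}M(a,b-1).\tag{15}$$
The same holds for $M'$ with $m'$.

*Step 2: rescaling at a peak.* We use the maximal-term device of Wiman–Valiron theory [19]. Let $R\in(0,\infty]$ be the radius of convergence of $\sum H_ar^a$. There are sequences $a_p\to\infty$ and $r_p\to R$ with $H_{a_p}>0$ and
$$\limsup_{p\to\infty} r_p^{\,l}H_{a_p+l}/H_{a_p}\le1\qquad\text{for every }l\in\mathbb Z.\tag{16}$$

If $R=\infty$, take $r_p=p$ and let $a_p$ maximize $H_ap^a$.

If $R<\infty$, take $r_p=R$. There are arbitrarily large $a^*$ with $H_{a^*}R^{a^*}\ge e^{-a^*/(4p)}$. Let $a_p$ maximize $H_aR^ae^{-|a-a^*|/p}$. Since $H_aR^a$ grows subexponentially, the maximum exists, and $a_p\ge a^*/2\geq p$ when $a^*$ is large enough. This gives (16), and also
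$$H_{a_p}R^{a_p}\ge e^{-a_p/(2p)}.\tag{17}$$

In both cases, put
$$V_p(a,b)=r_p^{\,a}M(a_p+a,b)/H_{a_p},\qquad \rho_p=r_pe^{ms},$$
and define $V_p',\rho_p'$ likewise. For fixed $a$, both arrays are bounded by $1+o(1)$, uniformly in $b$. By (14), $B(J)V_p-B'(J)V'_p\to0$ in the same sense. Equation (15) becomes
$$\rho_p^{-1}V_p(a+1,b)+(1+o(1))\rho_pV_p(a-1,b)=e^{bt}V_p(a,b+1)+\beta_be^{-(b-1)t}V_p(a,b-1).\tag{18}$$

Choose $b_p$ so that one of the two arrays has modulus 1 at $(0,b_p)$. Then $e^{b_pt}=O(r_p)$. This is trivial if $b_p=2$, and otherwise follows from (18) for that array at $(0,b_p-1)$.

*Step 3: the case $R=\infty$.* Equation (18) at $(1,b_p)$ gives $r_p=O(e^{b_pt})$, so $b_p\to\infty$. Pass to a subsequence along which
$$\rho_pe^{-b_pt}\to\xi\in(0,\infty),\qquad \rho'_pe^{-b_pt}\to\xi'=\xi e^{(m'-m)s}.$$
We may also assume that $V_p(a,b_p+b)$ and $V'_p(a,b_p+b)$ converge pointwise on $\mathbb Z^2$. Their limits $V,V'$ are not both zero.

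Define operators by $(SV)(a,b)=V(a,b+1)$ and $(ZV)(a,b)=e^{bt}V(a+1,b+1)$. They satisfy $ZS=qSZ$, where $q=e^{-t}$. With $\hat B(S)=B(S+S^{-1})$, the limiting equations are
$$ZV=\xi V,\qquad ZV'=\xi'V',\qquad \hat B(S)V=\hat B'(S)V'.$$
Applying $Z$ to the last one gives $\xi\hat B(qS)V=\xi'\hat B'(qS)V'$. Hence both $V$ and $V'$ are annihilated by
$$\Delta(S)=\xi'\hat B(S)\hat B'(qS)-\xi\hat B(qS)\hat B'(S).$$

The Laurent polynomials that annihilate both arrays form a proper ideal, stable under $S\mapsto qS$. This ideal is zero. Otherwise its zeros would form a finite nonempty subset of $\mathbb C\setminus\{0\}$ closed under multiplication by $q$.

So $\Delta=0$. The nonzero zeros and poles of $\hat B/\hat B'$ are then closed under multiplication by $q$, so there are none, and the ratio is a monomial. It is invariant under $S\mapsto S^{-1}$, so it is constant. Then $\xi=\xi'$ and $m=m'$, which proves (13).

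*Step 4: the case $R<\infty$.* Now $b_p$ is bounded. Along a subsequence, $V_p$ and $V_p'$ converge pointwise to bounded arrays $V,V'$ on $\mathbb Z\times\{2,3,\dots\}$, not both zero. Put $\rho=Re^{ms}$ and $\rho'=Re^{m's}$, and let $(LV)(a,b)=V(a-1,b)$. Define polynomials
$$\chi_b(z)=e^{(1-\lambda_b)t}(\phi_b/\phi_2)(z),\qquad U^B_b(z)=\big(B(J)\chi(z)\big)_b.$$
Solving the limit of (18) recursively in $b$ gives $V(\cdot,b)=\chi_b(\rho L+(\rho L)^{-1})V(\cdot,2)$, and similarly for $V'$. Therefore, for all $b\geq2$,
$$U^B_b\big(\rho L+(\rho L)^{-1}\big)V(\cdot,2)=U^{B'}_b\big(\rho'L+(\rho'L)^{-1}\big)V'(\cdot,2).\tag{19}$$

We need the behaviour of $U_b^B(z)$ as $b\to\infty$. If $l=\deg B$, then for some $c\ne0$,
$$e^{\lambda_bt}U_b^B(z)=c\,e^{blt}\Big[(1+O(b^{-2}))\frac{\phi_{b-l}}{\phi_2}(z)+O(e^{-bt})\max_{|j|\le l}\Big|\frac{\phi_{b+j}}{\phi_2}(z)\Big|\Big].\tag{20}$$
This has two consequences.

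1. If $z=\zeta+\zeta^{-1}$ with $|\zeta|>1$, then by Lemma 1(b) the sequence (20) is a nonzero multiple of
$$(e^{lt}\zeta)^b\Big(1-\frac{3}{4b(\zeta^2-1)}+O(b^{-2})\Big).$$
2. If $z\in[-2,2]$, then (20) is neither eventually zero nor asymptotic to a geometric sequence. For $|z|<2$, the bracket is a nonzero sinusoid with frequency in $(0,\pi)$, plus $o(1)$. For $z=\pm2$, its modulus grows like $b^{3/2}$.

In particular, if $B\ne0$, the sequence $U^B(z)$ is nonzero for every $z\in\mathbb C$.

Suppose $\rho<1$. Then $M(a,b)R^a=O(\rho^a)$, so (17) gives $V=0$. The Laurent polynomials on the right of (19) now all annihilate a nonzero sequence, so they have a common zero. We have just excluded this. Hence $1\le\rho\le\rho'$.

View (19) as a system in the two unknowns $V(\cdot,2)$ and $V'(\cdot,2)$. Every $2\times2$ minor annihilates both, and so does the greatest common divisor of the minors. A Laurent polynomial that annihilates a nonzero bounded two-sided sequence vanishes at some point $\zeta_0$ of the unit circle. Put $\zeta=\rho\zeta_0$ and $\zeta'=\rho'\zeta_0$. The nonzero sequences $U^B(\zeta+\zeta^{-1})$ and $U^{B'}(\zeta'+\zeta'^{-1})$ are then proportional.

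If $m<m'$, then $|\zeta'|>|\zeta|\ge1$. The two consequences together rule out $|\zeta|=1$. Comparing the terms of order $1/b$ in the first gives $\zeta^2=\zeta'^2$, a contradiction.

So $m=m'$ and $\zeta=\zeta'$. Proportionality now says that $U^{B-cB'}(\zeta+\zeta^{-1})=0$ for some $c$, and hence $B=cB'$. ∎

**Proof of Theorem (a).** By Proposition 2, $T=T'$. Let $f,f'$ be the densities of $X$ on the open cube under $\nu,\nu'$. We show by induction on $P$ that an identity $Af=A'f'$, with nonzero polynomials $A,A'$, forces $A/A'$ to be constant and $\nu=\nu'$. For $P=2$ this is Proposition 3.

For $P>2$, choose a non-root node $v$ whose children $1,\dots,r$ are all tips. Fix all coordinates except those of two of these children. Then $f$ and $f'$ take the forms $f_\gamma$ and $f_{\gamma'}$, with $\gamma,\gamma'$ finite and positive. Proposition 3 applies whenever the restricted polynomials are nonzero, which holds outside a proper algebraic set. So the rational function $A/A'$ does not depend on $y_1,\dots,y_r$. After cancelling common factors, neither do $A$ and $A'$.

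Let $\bar f,\bar f'$ be the densities for the smaller tree in which $v$ is a tip. Integrate $Af=A'f'$ against $\phi_a(y_1)\phi_2(y_2)\cdots\phi_2(y_r)$. By (2),
$$\int\phi_a(y_v)\,\phi_2(y_v)^{r-1}\,(A\bar f-A'\bar f')\,dy_v=0\qquad(a\ge2).$$
Hence $A\bar f=A'\bar f'$, and the induction hypothesis applies. ∎

### 3.4 Identifiability from finite samples

**Proof of Theorem (b).** We use the Hilbert basis argument of Belkin and Sinha [20]. Fix two topologies. The models are equivalent exactly when
$$\mathbb E[AX^n]\,\mathbb E'[A']=\mathbb E'[A'X^n]\,\mathbb E[A]\qquad\text{for all }n\in\mathbb N^P.$$
After clearing denominators, these are polynomial equations in finitely many variables: the numbers $e^{-\tau_e}$ and $e^{-\tau'_e}$, the Beta parameters, and the coefficients of $A$ and $A'$. Finitely many of them generate the ideal of all of them. There are finitely many pairs of topologies, so one $N$ serves for every pair, and part (a) applies.

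Now let $N\le m$. The matrix $(\mathbb E[X^{n+n'}])$, indexed by $n,n'\in\{0,\dots,N\}^P$, is positive definite and continuous in the branch lengths. Obtain $T'$ by slightly changing one length of $T$, and keep $\nu$. There is a unique polynomial $A'$, of degree at most $N$ in each variable, such that $\mathbb E'[A'X^n]=\frac12\mathbb E[X^n]$ for all these $n$.

As the change tends to zero, $A'\to\frac12$. Its Bernstein coefficients $a(r)$ therefore eventually lie in $(0,1)$, and they define a scheme with $N$ lineages per tip. At sample size $N$, the tree $T'$ with this scheme cannot be distinguished from $T$ without ascertainment. ∎

Without a bound on the panel, a fixed sample size excludes no tree at all.

**Proposition 4.** *Given $N$, $(T,\nu)$ and $(T',\nu')$, there is a scheme under which $(T',\nu')$ gives the same distribution at sample size $N$ as $(T,\nu)$ gives without ascertainment.*

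**Proof.** Index vectors by $n\in\{0,\dots,N\}^P$. As $A'$ ranges over positive multiples of ascertainment probabilities, the vectors $(\mathbb E'[A'X^n])$ form a convex cone $K$. By Bernstein approximation, its closure contains $(\mathbb E'[FX^n])$ for every continuous $F\ge0$. Since $X$ has full support, the closure contains the moment vector of every finite measure on the cube.

The vector $(\mathbb E[X^n])$ is interior to this closure. Indeed, by the positive definiteness above, the moment vectors $(\mathbb E[(1+F)X^n])$ fill a neighbourhood of it as $F$ ranges over small polynomials. A convex set in finite dimensions contains the interior of its closure, so the vector lies in $K$. ∎

### 3.5 Discovery in unsampled populations

Suppose finally that the tree has additional tips which contribute to the panel but not to the sample.

**Proposition 5.**

*(a) The position of the root need not be identifiable, even if $\nu$ is known to be uniform.*

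*(b) Formula (5) still holds, with $h=1$, if the lengths of the branches between tips 1 and 2 in the enlarged tree are linearly independent over $\mathbb Q$.*

**Proof.** (a) Take distinct points $o,o'$ inside branches of an unrooted tree. Root it at $o$ with uniform $\nu$, and attach an unsampled population at $o'$. Retain a locus when two lineages from that population differ. Given $X_{o'}$, this has probability proportional to $4-X_{o'}^2$.

At retained loci, the law along the path from $o$ to $o'$ is therefore proportional to $(4-X_o^2)(4-X_{o'}^2)$ times the reversible path measure started from $dz/(4-z^2)$. This is unchanged when $o$ and $o'$ exchange roles. Given the path, the rest of the tree evolves in the same way in both models.

(b) Let $v$ be the most recent common ancestor of 1 and 2. Conditioning on the nodes of their connecting path replaces $A$ by $\sum_nA_n(X_v)X^n$. Here $n$ is indexed by the path nodes other than $v$, and the $A_n$ are bounded functions.

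Discard those $n$ for which $A_n$ vanishes almost surely on $\{|X_v|<2\}$, since they contribute nothing for large $k$. Some term remains, because $\mathbb E[A;|X_v|<2]>0$.

Lemmas 1 and 2 give (6) and (7) as before, now with $w(n)=\sum_un_u\operatorname{dist}(v,u)$. These weights are distinct, so (7) has a single term. That term is a positive multiple of $\mathbb E[A_n(X_v)W_{d-\varepsilon\cdot n}(X_v)]$, which is nonzero for some $d$. ∎

## 4 Discussions

A finite discovery panel from the sampled populations cannot conceal the population tree. The scheme may therefore be estimated together with the tree, without being specified in advance. Finiteness matters. If $A$ could be any measurable function, then $A=f'/(f+f')$ and $A'=f/(f+f')$, extended by zero on the boundary of the cube, would make any two trees with densities $f,f'$ agree.

Part (b) of the Theorem also bears on the consistency question raised in [3]. Normalize $A$ and restrict the parameters to a compact set containing the true value. The map to the multinomial cell probabilities is continuous and injective, so its inverse is continuous. For independent loci the fitted cell probabilities converge to the true ones, and the joint maximum likelihood estimator is consistent.

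Two questions remain open. Our proof gives no explicit upper bound on $N(P,m)$, and formula (5) involves moments too small to estimate in practice. We also do not know whether the independence assumption in Proposition 5(b) can be removed.
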